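\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsthm, amssymb}
\usepackage{booktabs,url}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title[Takens' theorem for images]{Takens' Theorem for Images: Persistent Fixed Spheres Obstruct the Patch Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An image can be generated by reading an observable along an orbit of $k$ commuting diffeomorphisms of a closed $d$-dimensional manifold $M$. For $k=1$, Takens' theorem says that one channel generically suffices for the patches to form a copy of $M$. We show that this fails for every $k\geq2$ and every $M$ with $d\geq2$. The number of channels that a generic action and observable need is exactly $2d-1$ when $k\geq d$, and lies between $2d-3$ and $2d-1$ when $2\leq k<d$, however large the patches are. The cause is an open set of smooth $\ZZ^k$ actions, each of which fixes every point of a sphere of codimension one or two. In the positive direction, for any given action and a generic observable, only orbits of at most $2d$ points can prevent patches of side $2d+1$ from embedding $M$. For an action of the planar motion group with no point fixed by all translations, and a generic rotation invariant observable, the patch space is an equivariant copy of $M$. It is a principal $SO(2)$ bundle when the rotations act freely.
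\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Nonlocal denoising methods \cite{BCM} are usually explained by the hypothesis that the patches of an image lie on a low dimensional manifold \cite{CIDZ,Peyre,SSN}. Lin, Minasian, Qi and Wu \cite{LMQW} refined this hypothesis to a principal $SO(2)$ bundle, built the vector nonlocal Euclidean median on it, and asked why such a model should hold at all.

For a time series there is a classical answer. Suppose that the signal is $f(T^jx)$, where $T$ is a diffeomorphism of a closed $d$-dimensional manifold $M$ and $f$ is a real function. Takens \cite{Takens} proved that for a generic pair $(T,f)$ the windows of length $2d+1$ form an embedded copy of $M$. Thus one channel, read with delays, replaces the $2d+1$ channels of Whitney's theorem. In \cite[Appendix B]{LMQW} it is conjectured that the same mechanism, with a two dimensional ``time'', produces the patch manifold of an image. The conjecture is stated informally. We read it as the direct analogue of Takens' theorem: the time evolution becomes a smooth $\ZZ^k$ action, with $k=2$ for images, and the patch map should be an embedding for a generic action and observable.

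The existing theorems for multidimensional time keep the action fixed. Gutman, Qiao and Szab\'o \cite{GQS}, for $\ZZ^k$, and Gutman, Levin and Meyerovitch \cite{GLM}, for finitely generated groups, obtain a topological embedding from a generic continuous observable. Like Sauer, Yorke and Casdagli \cite{SYC} for $k=1$, they assume that the sets of short periodic orbits have small dimension. Particular systems show that this assumption cannot be dropped \cite[Theorem 1.4]{GLM}. For one diffeomorphism such examples are exceptional, since by the Kupka--Smale theorem \cite{Smale} a small perturbation leaves finitely many points of each period. For $k\geq2$ the perturbed maps must still commute. To our knowledge it has remained open whether the obstruction can then be perturbed away.

In this paper we show that it cannot. Let $M$ be any closed connected manifold of dimension $d\geq2$, and let $k\geq2$. We construct a nonempty open set of $\ZZ^k$ actions on $M$, each of which fixes every point of an embedded sphere (Theorem \ref{thm:spheres}). The sphere has dimension $d-1$ if $k\geq d$, and dimension $d-2$ otherwise. A fixed point generates a constant image, so enlarging the patch gives no help in telling two such points apart. Let $\mu(M,k)$ be the least number of channels for which a generic action and observable have an embedding patch map of some size. Takens' theorem gives $\mu(M,1)=1$. Our main result, Theorem \ref{thm:channels}, is
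\[
\mu(M,k)=2d-1\quad\text{if }k\geq d,\qquad\qquad 2d-3\leq\mu(M,k)\leq 2d-1\quad\text{if }2\leq k<d .
\]
So in higher rank, patches of unlimited size save at most four of Whitney's $2d+1$ channels.

We also determine what remains true. For any given action and a generic observable, a patch of side $2d+1$ embeds $M$ if any patch does, and whether it does is decided on the orbits of at most $2d$ points (Theorem \ref{thm:criterion}). For an action of the motion group $SE(2)$ with no point fixed by all translations, and a generic rotation invariant observable, round patches of any radius give an equivariant embedding (Theorem \ref{thm:bundle}). When the rotations act freely, this yields the principal bundle that is assumed in \cite{LMQW}.

Common fixed points of commuting maps have mostly been studied from the side of existence, as in the work of Bonatti \cite{Bonatti}. From that work we take the viewpoint that the displacements of commuting maps near the identity behave like commuting vector fields. Stowe \cite{Stowe} proved that fixed points of a group action persist when the first cohomology with coefficients in the tangent space vanishes. This criterion does not apply to our spheres, because their tangent directions form a trivial summand of the representation. Sad \cite{Sad} proved structural stability for certain products of Morse--Smale diffeomorphisms, and our second model is locally a family of such products. Our proofs use the invariant manifold theory of \cite{Fenichel,HPS}. That theory provides an invariant sphere for each nearby action, and the new point is that commutativity forces the dynamics on this sphere to be trivial.

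Section \ref{sec:model} sets up the image models. Section \ref{sec:actions} constructs the two model actions. Section \ref{sec:analysis} contains the four theorems and their proofs. Section \ref{sec:gray} treats grayscale images, including a robust failure for a single image with a dense orbit. Section \ref{sec:conclusion} lists what is left open, and Appendix \ref{sec:NH} states the invariant manifold theorem that we use.

\begin{table}[htbp]\caption{Notation}
\begin{center}
\begin{tabular}{r c p{10cm}}
\toprule
$M$, $d$ & & closed connected smooth manifold and its dimension, $d\geq2$\\
$k$, $m$, $q$ & & rank of the action, number of channels, side of the patch\\
$\Act_k(M)$ & & space of smooth $\ZZ^k$ actions on $M$\\
$I_x$ & & image generated by $x\in M$\\
$\Psi_q$, $\mathcal{X}_q$ & & discrete patch map and patch space\\
$p_x$ & & continuous round patch\\
$P_n$ & & set of points whose orbit has at most $n$ elements\\
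$\Fix(T)$ & & set of points fixed by the whole action $T$\\
$\mu(M,k)$ & & channel number\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Mathematical Model}
\label{sec:model}

Throughout, $M$ is a closed connected smooth manifold of dimension $d\geq2$. Spaces of smooth maps carry the $C^\infty$ topology. A property is \emph{generic} if it holds on a countable intersection of open dense sets.

\subsection{Continuous Model}
Let $SE(2)=\RR^2\rtimes SO(2)$ act smoothly on $M$, and write $\tau_s$ for the translation by $s\in\RR^2$. Let $D_r$ be the disk of radius $r$ about the origin. Rotating an image does not change its central pixel, so the observable is taken to be $SO(2)$ invariant.

\begin{defn}[Continuous patch]
For an $SO(2)$ invariant $f\in C^\infty(M)$, the patch generated by $x\in M$ is the function $p_x\in L^2(D_r)$ given by $p_x(s)=f(\tau_sx)$. The patch space is $\{p_x:x\in M\}$.
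\end{defn}

Rotations act on patches by $(O.p)(s)=p(O^{-1}s)$. Since $\tau_sO=O\tau_{O^{-1}s}$, we have
\begin{equation}\label{eq:equivariance}
p_{Ox}=O.p_x .
\end{equation}
The rotationally invariant distance of \cite{LMQW} is $d_{\texttt{RID}}(p,p')=\min_{O\in SO(2)}\|p-O.p'\|_{L^2}$.

\subsection{Discrete Model}
Let $\Act_k(M)$ be the set of $k$-tuples $T=(T_1,\dots,T_k)$ of pairwise commuting smooth diffeomorphisms of $M$. It is closed in $\mathrm{Diff}(M)^k$, hence completely metrizable. For $v\in\ZZ^k$ put $T^v=T_1^{v_1}\cdots T_k^{v_k}$, and let $\Lambda_q=\{0,\dots,q-1\}^k$.

\begin{defn}[Patch map]
Let $T\in\Act_k(M)$ and $f\in C^\infty(M,\RR^m)$. The $m$-channel image generated by $x$ is $I_x(v)=f(T^vx)$, $v\in\ZZ^k$. The patch map and the patch space are
\[
\Psi_q:M\to(\RR^m)^{\Lambda_q},\quad \Psi_q(x)=I_x|_{\Lambda_q},\qquad\qquad \mathcal{X}_q=\Psi_q(M).
\]
\end{defn}

If the orbit of $x$ is dense, then $\mathcal{X}_q$ is the closure of the set of patches of the single image $I_x$.

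\begin{defn}[Channel number]
Call $(T,f)$ an \emph{embedding pair} if $\Psi_q$ is a smooth embedding for some $q$. The channel number $\mu(M,k)$ is the least $m$ for which embedding pairs are dense in $\Act_k(M)\times C^\infty(M,\RR^m)$.
\end{defn}

Embedding pairs form an open set, so they are dense if and only if they are generic.

\section{Two Model Actions}
\label{sec:actions}

Both models consist of time-one maps of commuting vector fields supported in a coordinate ball. They can therefore be placed on any $M$.

\subsection{A sphere of codimension one}\label{sec:model1}
Assume $k\geq d$. Let $N=S^{d-1}\subset\RR^d$, and identify $N\times(-1,1)$, with coordinates $(u,s)$, with an open subset of $M$. Take $\xi\in C_c^\infty(-1,1)$ with $\xi(s)=s$ near $0$. Put
\[
\alpha_i(u)=2+u_i\quad(i\leq d),\qquad\alpha_i=0\quad(i>d),
\]
and let $T_i$ be the time-one map of $\alpha_i(u)\xi(s)\partial_s$. These maps commute and fix $N\times\{0\}$ pointwise. The normal multiplier of $T_i$ at $u$ is $e^{\alpha_i(u)}$.

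\subsection{Spheres of codimension two}\label{sec:model2}
Assume $k\geq2$ and $d\geq3$. Let $N=S^{d-2}\subset\RR^{d-1}$ and $L=d+1$. For $1\leq j\leq L$ put
\[
\lambda_j(u)=(-1)^j(3j+u_j),\qquad\text{where }u_j:=0\text{ for }j>d-1 .
\]
The ranges of the $\lambda_j$ are pairwise disjoint and omit $0$, and
\begin{equation}\label{eq:lambda}
\max_j|\lambda_j(u)-\lambda_j(u')|=\|u-u'\|_\infty .
\end{equation}
Fix $-1<t_1<\dots<t_L<1$. As the signs of the $\lambda_j$ alternate, there is $\xi\in C_c^\infty(N\times(-1,1))$ whose zeros in $N\times[t_1,t_L]$ are exactly the sets $N\times\{t_j\}$, with $\partial_t\xi(u,t_j)=\lambda_j(u)$. Denote the time-one map of $\xi\partial_t$ by
\[
G(u,t)=(u,g_u(t)).
\]

Take two circles in $\RR^2$ that cross transversally at two points. Choose a Riemannian metric which near each crossing is Euclidean, with the circles as coordinate axes. Thin normal tubular neighborhoods of the circles are annuli $A_1,A_2$. Rescale their normal coordinates $s,t$ to range over $(-1,1)$. Then $A_1\cap A_2$ consists of two squares. On each square $(s,t)$ are coordinates, and the fiber directions $\partial_s,\partial_t$ of the annuli are the coordinate fields.

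Identify $N\times\RR^2$ with an open subset of $M$, and define
\[
X=\xi(u,s)\partial_s\ \text{ on }N\times A_1,\qquad Y=\xi(u,t)\partial_t\ \text{ on }N\times A_2,
\]
both extended by zero. They commute over the squares, and near any other point one of them vanishes identically. Let $T_1,T_2$ be their time-one maps, and let $T_l=\id$ for $l\geq3$.

The closed hypersurface $\Sigma_i=\{s=t_i\}\subset N\times A_1$ is fixed pointwise by $T_1$, with normal multiplier $e^{\lambda_i(u)}$. The same holds for $\Gamma_j=\{t=t_j\}\subset N\times A_2$ and $T_2$. All generators preserve these hypersurfaces. We work over one of the two squares, where
\[
T_1(u,s,t)=(u,g_u(s),t),\qquad T_2(u,s,t)=(u,s,g_u(t)).
\]
There the action fixes the spheres $N_{ij}=N\times\{(t_i,t_j)\}$ pointwise.

\section{Theoretical Analysis}
\label{sec:analysis}

We first show that the fixed spheres survive every small perturbation. We then locate all possible failures of a generic patch map, bound the channel number, and treat the continuous model.

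\subsection{Persistence of the fixed spheres}
In this subsection $o(1)$ is a quantity that tends to zero, uniformly in all points involved, as the perturbed maps tend to the model. Constants are uniform in the same sense.

One identity is used repeatedly. Suppose that commuting maps $R_1,R_2$ preserve a hypersurface $\{s=0\}$ and its two sides. Let $F_i$ be the restriction of $R_i$ to it, and let $a_i=\log\partial_s(s\circ R_i)$ there. The chain rule applied to $R_1R_2=R_2R_1$ gives
\begin{equation}\label{eq:cocycle}
a_1\circ F_2-a_1=a_2\circ F_1-a_2 .
\end{equation}

\begin{lem}\label{lem:convex}
Let $N$ and $\alpha_i$ be as in Section \ref{sec:model1}. Let $F_1,\dots,F_k$ be commuting maps of $N$, and let $a_1,\dots,a_k$ be functions with $a_i\circ F_j-a_i=a_j\circ F_i-a_j$ for all $i,j$. If each $F_i$ is sufficiently $C^2$ close to $\id$ and each $a_i$ is sufficiently $C^2$ close to $\alpha_i$, then $F_i=\id$ for all $i$.
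\end{lem}

\begin{proof}
Fix $u_0\in N$. Use as a chart the orthogonal projection to $u_0^\perp$, with orthonormal coordinates $z_1,\dots,z_{d-1}$. Write $F_i(z)=z+x_i(z)$ and $\rho=\max_i\|x_i(0)\|$, so that $\rho=o(1)$. For $c\in\RR^k$ put $x_c=\sum c_ix_i$ and $a_c=\sum c_ia_i$, and let $H_c$ be the Hessian of $a_c$. With everything evaluated at $z=0$, we have for bounded $c,e\in\RR^k$
\begin{align}
da_c\,x_e-da_e\,x_c&=O(\rho^2),\label{eq:c1}\\
x_e^{\top}H_c+da_c\,Dx_e-x_c^{\top}H_e-da_e\,Dx_c&=o(1)\rho,\label{eq:c2}\\
Dx_c\,x_e-Dx_e\,x_c&=o(1)\rho^2.\label{eq:c3}
\end{align}
By bilinearity it suffices to check these on basis vectors. Then \eqref{eq:c1} is the Taylor expansion of the assumed identity, and \eqref{eq:c2} is the Taylor expansion of its derivative, using $Dx_i=o(1)$. For \eqref{eq:c3}, commutativity gives $x_i(x_j(0))-x_i(0)=x_j(x_i(0))-x_j(0)$, and $D^2x_i=o(1)$.

For $c\in\RR^d\subset\RR^k$, the function $\sum c_i\alpha_i$ is $\langle c,u\rangle$ plus a constant. Its differential at $u_0$ is the projection of $c$ to $u_0^\perp$, and for $c=-u_0$ its Hessian is the identity matrix. Hence there are bounded vectors $c=-u_0+o(1)$ and $e_1,\dots,e_{d-1}$ with
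\[
da_c=0,\qquad H_c=\mathrm{Id}+o(1),\qquad da_{e_l}=dz_l .
\]
Now \eqref{eq:c1} gives $x_c=O(\rho^2)$. By \eqref{eq:c2}, the $l$-th row of $Dx_c$ is $x_{e_l}^\top+o(1)\rho$. The $l$-th component of \eqref{eq:c3}, with $e=e_l$, then reads $\|x_{e_l}\|^2=o(1)\rho^2$. Using \eqref{eq:c1} again,
\[
dz_l\,x_i=da_i\,x_{e_l}+O(\rho^2)=o(1)\rho\qquad\text{for all }i,l .
\]
Thus $\rho=o(1)\rho$, so $\rho=0$. The estimates are uniform in $u_0$.
\end{proof}

In the second model, the multipliers on one sphere $N_{ij}$ control at most two coordinates of $u$. We transport this information from sphere to sphere along the orbits that connect them. For the next two lemmas, let $N$ and $G$ be as in Section \ref{sec:model2}. Let $R$ and $S$ be commuting $C^2$ diffeomorphisms of $N\times[t_1,t_L]$ that preserve each $N\times\{t_j\}$, with
\[
R\to\id\quad\text{and}\quad S\to G\quad\text{in }C^2 .
\]
Let $R_j,S_j$ be the maps of $N$ induced on $N\times\{t_j\}$, and put $p(u,t)=u$. The first lemma is a form of the strong stable foliation of \cite{HPS}. We give the proof because we need its dependence on $S$.

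\begin{lem}\label{lem:projection}
Let $J$ be the open interval between $t_j$ and an adjacent $t_{j'}$, and let $J_0\subset J$ be a compact interval. For $S$ close to $G$ there is a $C^1$ map $\pi_j$ into $N$, defined on an open set that contains $N\times J_0$ and is invariant under $R$ and $S$, such that
\[
\pi_jS=S_j\pi_j,\qquad\pi_jR=R_j\pi_j,\qquad\|\pi_j-p\|_{C^1(N\times J_0)}=o(1).
\]
\end{lem}

\begin{proof}
Replacing $S,G$ by their inverses if necessary, assume that $N\times\{t_j\}$ is attracting. Put $y=|t-t_j|$. Choose $\kappa<1$ larger than all normal multipliers of $G$ there, and $\gamma>1$ with $\kappa\gamma^3<1$. On a fixed thin collar $\{y\leq\eta\}$, for $S$ close to $G$,
\[
|\partial_y(y\circ S)|\leq\kappa,\qquad\|\partial_u(y\circ S)\|\leq Cy,\qquad\|DS\|\leq\gamma .
\]
Extend $S_j^{-1}$ to a map of $\RR^{d-1}$ that is $C^2$ close to the identity. Then $\|DS_j^{-n}\|\leq\gamma^n$ and $\|D^2S_j^{-n}\|\leq n\gamma^{2n}$.

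Set $\pi^{(n)}=S_j^{-n}pS^n$. For a unit vector $w$ at a point $z$ of the collar, put $z_n=S^nz$ and $w_n=DS^nw$. Then $y(z_n)\leq C\kappa^n$ and $\|w_n\|\leq\gamma^n$. The inequality $|dy(w_{n+1})|\leq\kappa|dy(w_n)|+C(\kappa\gamma)^n$ gives $|dy(w_n)|\leq C(n+1)(\kappa\gamma)^n$. The map $E=\pi^{(1)}-p$ is bounded in $C^2$ and vanishes on $\{y=0\}$. Therefore
\[
\|E(z_n)\|\leq C\kappa^n,\qquad\|DE\,w_n\|\leq C(n+1)(\kappa\gamma)^n .
\]
Since $\pi^{(n+1)}=S_j^{-n}\circ(p+E)\circ S^n$, we obtain on the collar
\[
\|\pi^{(n+1)}-\pi^{(n)}\|_{C^1}\leq C(n+1)(\kappa\gamma^3)^n .
\]
So $\pi^{(n)}$ converges in $C^1$, uniformly in $S$, to a map $\pi_j$ with $\pi_jS=S_j\pi_j$. For each fixed $n$ we have $\pi^{(n)}\to p$ in $C^1$ as $S\to G$, hence $\pi_j\to p$ in $C^1$.

The same limit defines $\pi_j$ on the basin of $N\times\{t_j\}$ in $N\times J$, which is invariant under $R$ and $S$. A fixed power of $S$ maps $N\times J_0$ into the collar, so the $C^1$ estimate holds on $N\times J_0$. Finally, $pR-R_jp$ vanishes on $\{y=0\}$. Hence for each $z$ in the basin, $\|\pi^{(n)}Rz-R_j\pi^{(n)}z\|=O((\kappa\gamma)^n)$, and $\pi_jR=R_j\pi_j$.
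\end{proof}

\begin{lem}\label{lem:comparison}
Put $\Delta_R=\max_{j,u}\|R_ju-u\|_\infty$, define $\Delta_S$ in the same way, and let $\Delta=\Delta_R+\Delta_S$. Then $\Delta_R=o(1)\Delta$.
\end{lem}

\begin{rmk}
The error must be small relative to $\Delta$, which may be far smaller than the perturbation. The motion of $R$ in the $t$ direction is not controlled by $\Delta$. The proof removes its effect by working at a suitably chosen minimum point.
\end{rmk}

\begin{proof}
Put $\Delta_{j,l}=\max_u|\lambda_l(R_ju)-\lambda_l(u)|$. By \eqref{eq:lambda}, $\Delta_R=\max_{j,l}\Delta_{j,l}$. On $N\times\{t_l\}$ let $a,b$ be the logarithms of the normal derivatives of $R,S$. Then $a\to0$ and $b\to\lambda_l$ in $C^1$. By \eqref{eq:cocycle}, $b\circ R_l-b=a\circ S_l-a$, so
\[
\Delta_{l,l}\leq\Lip(b-\lambda_l)\Delta_R+\Lip(a)\Delta_S=o(1)\Delta .
\]
It therefore suffices to prove
\begin{equation}\label{eq:transfer}
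\Delta_{j,l}\leq\Delta_{j',l}+o(1)\Delta\qquad\text{whenever }|j-j'|=1 .
\end{equation}

Let $J$ be the open interval between $t_j$ and $t_{j'}$. Reflecting $t$ if necessary, assume $g_u(t)>t$ on $J$. Fix $J_1=[c,c']\subset J$ with $g_u(c)<c'$ for all $u$, and a compact interval $J_0\subset J$ containing $J_1$ in its interior. The points $g_u(c)$ and $g_u^{-1}(c')$, $u\in N$, form a compact subset of $(c,c')$. Fix a Lipschitz function $\psi:J_1\to[0,1]$ that vanishes near this subset and equals $1$ near $c$ and $c'$.

By Lemma \ref{lem:projection}, $\Theta(u,t)=(\pi_j(u,t),t)$ is a diffeomorphism of $N\times J_0$ that tends to $\id$ in $C^1$. In the coordinates given by $\Theta$, wherever the images stay in $N\times J_0$,
\[
R(u,t)=(R_ju,\tau(u,t)),\qquad S^{\pm1}(u,t)=(S_j^{\pm1}u,\sigma_\pm(u,t)),
\]
with $\tau=t+o(1)$ and $\sigma_\pm=g_u^{\pm1}(t)+o(1)$. Let $\varphi$ be $\lambda_l$ or $-\lambda_l$, and put
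\[
h(u,t)=\varphi(u')-\varphi(u),\qquad\text{where }u'=\pi_{j'}\Theta^{-1}(u,t).
\]
Then $\Lip(h)=o(1)$. The equivariance of $\pi_{j'}$ gives
\[
h(R_ju,\tau)-h(u,t)=[\varphi(R_{j'}u')-\varphi(u')]-[\varphi(R_ju)-\varphi(u)],
\]
and the same identity holds for $S^{\pm1}$. Fix $u$ and write $H=h(u,\cdot)$. It follows that
\begin{align}
\varphi(R_ju)-\varphi(u)&\leq\Delta_{j',l}+o(1)\Delta_R-[H(\tau(u,t))-H(t)],\label{eq:t1}\\
|H(\sigma_\pm(u,t))-H(t)|&\leq3\Delta_S .\label{eq:t2}
\end{align}

Take $\beta>\Delta_S$, and let $t_*$ minimize $H+3\beta\psi$ on $J_1$. Suppose $t_*$ lies in a fixed small neighborhood of an endpoint. Then $\psi(t_*)=1$, while one of $\sigma_\pm(u,t_*)$ is a point of $J_1$ where $\psi=0$. By \eqref{eq:t2} this contradicts minimality. So $t_*$ stays away from the endpoints, and $\tau(u,t_*)\in J_1$. Minimality now gives
\[
H(\tau(u,t_*))-H(t_*)\geq-3\beta\Lip(\psi)\,|\tau(u,t_*)-t_*|=-o(1)\beta .
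\]
Insert this in \eqref{eq:t1} and let $\beta\downarrow\Delta_S$. Since $u$ and the sign of $\varphi$ are arbitrary, \eqref{eq:transfer} follows.
\end{proof}

\begin{thm}[Persistent fixed spheres]\label{thm:spheres}
Let $k\geq2$. Suppose that either $k\geq d$ and $n=d-1$, or $d\geq3$ and $n=d-2$. There are $T\in\Act_k(M)$ and an embedded $n$-sphere $N\subset M$ with the following property. Every $T'\in\Act_k(M)$ sufficiently $C^3$ close to $T$ fixes every point of a $C^1$ embedded $n$-sphere $N'$, and $N'\to N$ in $C^1$ as $T'\to T$.
\end{thm}

\begin{proof}
In the first case take the action of Section \ref{sec:model1}. By Appendix \ref{sec:NH}, applied to $T_1$, all the $T_i'$ preserve a graph $N'=\{s=\phi(u)\}$ with $\phi\to0$ in $C^3$. In the coordinates $(u,s-\phi(u))$, the restrictions of the $T'_i$ to $N'$ tend to $\id$ in $C^2$, and the logarithms of their normal derivatives tend to $\alpha_i$ in $C^2$. By \eqref{eq:cocycle} and Lemma \ref{lem:convex}, the restrictions are the identity.

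In the second case take the action of Section \ref{sec:model2}. By Appendix \ref{sec:NH}, applied to $T_1$ and to $T_2$, there are hypersurfaces $\Sigma_i'\to\Sigma_i$ and $\Gamma_j'\to\Gamma_j$ preserved by all generators of $T'$. Near the box $\Omega=N\times[t_1,t_L]^2$ they are graphs $s=t_i+\phi_i(u,t)$ and $t=t_j+\psi_j(u,s)$, with $\phi_i,\psi_j\to0$ in $C^3$. Let $\chi$ be a fixed cutoff with small support that equals $1$ near $0$. Replace $s$ and $t$ by
\[
s-\sum_i\chi(s-t_i)\phi_i(u,t)\qquad\text{and}\qquad t-\sum_j\chi(t-t_j)\psi_j(u,s).
\]
This change of coordinates tends to the identity in $C^3$, and it turns the hypersurfaces into $\{s=t_i\}$ and $\{t=t_j\}$. The generators preserve the sides of each hypersurface, since they are $C^1$ close to maps that do. Hence, in the new coordinates, they preserve $\Omega$, its slices $\{s=t_i\}$ and $\{t=t_j\}$, and the spheres $N'_{ij}=\{s=t_i,\,t=t_j\}$.

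Let $\Delta_l$ be the largest displacement of $T_l'$ on these spheres. Lemma \ref{lem:comparison} on the slices $\{s=t_i\}$, with $(R,S)=(T_1',T_2')$, gives $\Delta_1=o(1)(\Delta_1+\Delta_2)$. On the slices $\{t=t_j\}$, with $(R,S)=(T_2',T_1')$, it gives $\Delta_2=o(1)(\Delta_1+\Delta_2)$. So $\Delta_1=\Delta_2=0$. For $l\geq3$, the choice $(R,S)=(T_l',T_2')$ gives $\Delta_l=o(1)\Delta_l$. Thus every $N'_{ij}$ is fixed pointwise.
\end{proof}

\begin{rmk}
The theorem also holds for $\RR^k$ actions whose generating vector fields are $C^3$ close to those of the models. Indeed, for small $v\in\RR^k$ apply it in rank $k+1$, with the time-$v$ map as the last generator. The sphere $N'$ depends only on the first two generators, and the small $v$ generate $\RR^k$.
\end{rmk}

\subsection{Where a patch map can fail}
We now fix the action. The first lemma is the usual general position argument, as in \cite{SYC}.

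\begin{lem}\label{lem:general}
Let $V\subset C^\infty(M)$ be a closed subspace and $Z$ a second countable smooth manifold. For $v$ in some index set, let $\omega_{z,v}$ be linear functionals on $V$ such that $\omega_{z,v}(\varphi)$ is continuous in $(z,\varphi)$ and smooth in $z\in Z$. For generic $f\in V^m$, every $z$ with $\omega_{z,v}(f)=0$ for all $v$ satisfies
\[
m\cdot\dim\spn\{\omega_{z,v}\}_v\leq\dim Z .
\]
\end{lem}

\begin{proof}
Let $l=\lfloor\dim Z/m\rfloor+1$, and suppose that the span has dimension at least $l$ at $z_0$. Choose $v_1,\dots,v_l$ and $\varphi_1,\dots,\varphi_l\in V$ such that the matrix $(\omega_{z,v_i}(\varphi_j))$ is invertible on a compact neighborhood $K$ of $z_0$. The set of $f$ for which $(\omega_{z,v_i}(f))_i$ has no zero on $K$ is open. For $f+\sum c_j\varphi_j$, with $c_j\in\RR^m$, this vector vanishes at $z$ for exactly one $c\in\RR^{ml}$, which depends smoothly on $z$. As $ml>\dim Z$, these $c$ form a null set, so the open set is dense. Countably many such $K$ cover all the points $z_0$.
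\end{proof}

The second lemma is a linear version of \cite[Lemma 4.1]{GLM}.

\begin{lem}\label{lem:dichotomy}
Let $\ZZ^k$ act linearly on a vector space containing $\omega$. Let $W_q$ be the span of the translates of $\omega$ by $\Lambda_q$, and $W_\infty$ the span of all its translates. Then $\dim W_q\geq q$ or $W_q=W_\infty$. In particular, any $l$ distinct real characters of $\ZZ^k$ are linearly independent on $\Lambda_q$ when $q\geq l$.
\end{lem}

\begin{proof}
We may assume $\omega\neq0$. If $\dim W_q<q$, then $W_j=W_{j+1}$ for some $j<q$. Each generator maps this finite dimensional space into itself, hence onto itself, so $W_j=W_\infty$. For the last claim let $\ZZ^k$ act diagonally on $\RR^l$ through the characters, and take $\omega=(1,\dots,1)$. Distinct characters are independent on $\ZZ^k$, so $W_\infty=\RR^l$, and therefore $W_q=\RR^l$.
\end{proof}

\begin{thm}[Only short orbits obstruct]\label{thm:criterion}
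Fix $T\in\Act_k(M)$ and $m\geq1$. Put $n=\lfloor2d/m\rfloor$ and let $q>n$. For generic $f\in C^\infty(M,\RR^m)$, all self-intersections and singular points of $\Psi_q$ lie in $P_n$, and the following are equivalent:
\begin{enumerate}
\item[(a)] $\Psi_q$ is an embedding;
\item[(b)] $(T,f)$ is an embedding pair;
\item[(c)] distinct points of $P_n$ generate distinct images, and no nonzero $w\in T_xM$ with $x\in P_n$ is annihilated by all $d(f\circ T^v)$, $v\in\ZZ^k$.
\end{enumerate}
\end{thm}

\begin{rmk}
If there is no orbit of at most $2d$ points, then a generic grayscale observable and $q=2d+1$ give an embedding. This covers every smooth $\RR^k$ action without a fixed point, sampled on a fine enough grid. Indeed, $M$ is then covered by finitely many flow boxes of the generating fields, so short orbits of the grid cannot occur. For $k=1$, the part of the proof showing that a window determines the future of the signal parallels \cite[Theorem 1.19]{BGS}.
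\end{rmk}

\begin{proof}
Apply Lemma \ref{lem:general} with $V=C^\infty(M)$ to the translates by $v\in\Lambda_q$ of the following functionals:
\begin{itemize}
\item $\delta_x-\delta_y$, where $(x,y)$ ranges over $M\times M$;
\item $\delta_x-\delta_{T^ax}$, where $x$ ranges over $M$, separately for each $a\in\ZZ^k$;
\item $\varphi\mapsto d\varphi(w)$, where $w$ ranges over the unit tangent bundle.
\end{itemize}
Let $f$ be generic for all these families.

Suppose $\Psi_q(x)=\Psi_q(y)$ with $x\neq y$, and take $\omega=\delta_x-\delta_y$. Then $\dim W_q\leq n<q$. By Lemma \ref{lem:dichotomy}, $W_q=W_\infty$, so $I_x=I_y$. If the orbits of $x$ and $y$ differ, restriction to either orbit maps $W_\infty$ onto the span of its point masses. So each orbit has at most $n$ points. If the orbits coincide, the second family gives $\dim W_\infty\leq d/m$. A basis of translates of $\omega$ is then supported on at most $2d/m$ points, and these points include the whole orbit. In both cases $x,y\in P_n$.

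Suppose $d\Psi_q(w)=0$ with $0\neq w\in T_xM$. In the same way $W_q=W_\infty$ has dimension at most $n$, so all $d(f\circ T^v)$ annihilate $w$. Nonzero functionals supported at distinct points are independent, so $x\in P_n$.

This proves the first assertion and (c)$\Rightarrow$(a). The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate.
\end{proof}

\subsection{The number of channels}
For $m=2d-1$, Theorem \ref{thm:criterion} leaves only the fixed points to consider. The fixed set of a given action may be nowhere dense and still have positive volume, and we must thin it without breaking commutativity. We do so by conjugation, using the familiar principle that infinite tangency to the identity absorbs polynomial losses. Let $\Fix_\infty(T)$ be the closed set of \emph{flat} points, where every $T_i$ has the same infinite jet as the identity.

\begin{lem}\label{lem:squeeze}
The actions $T$ with $\Fix(T)$ nowhere dense form a dense subset of $\Act_k(M)$. For such $T$ and disjoint closed coordinate balls $B_1,B_2$, there are diffeomorphisms $h_\epsilon$ with two properties. First, $h_\epsilon T_ih_\epsilon^{-1}\to T_i$ in $C^\infty$ as $\epsilon\to0$. Second, $h_\epsilon(\Fix_\infty(T))\cap(B_1\cup B_2)$ is covered by $C\epsilon^{2-3d}$ balls of radius $\epsilon^3$.
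\end{lem}

\begin{proof}
Let $U$ be the interior of $\Fix(T)$. Take a smooth $\chi\geq0$ with $\{\chi>0\}=U$, and a Morse function $\varphi$. The flow of $\chi\nabla\varphi$ moves only points of $U$, so it commutes with $T$. Compose $T_1$ with a small positive time of this flow. The new fixed set is the union of $\Fix(T)\setminus U$ and a finite set. This proves the first claim.

Now let $\Fix(T)$ be nowhere dense, and put $F=\Fix_\infty(T)$. In the chart around each $B_j$ take the grid of closed cubes of side $\epsilon$. For each cube $Q$ that meets both $B_j$ and $F$, set
\[
\eta=\eta_Q=\max_{z\in Q}\dist(z,F)\in(0,\sqrt d\,\epsilon].
\]
By Taylor's theorem, for all $r$ and $l$,
\begin{equation}\label{eq:flat}
\|T_i^{\pm1}-\id\|_{C^r(Q)}\leq C_{r,l}\,\eta^l ,
\end{equation}
with constants independent of $Q$ and $\epsilon$. Shrink $Q$ by the factor $\eta/(2\sqrt d\,\epsilon)$ about a point attaining the maximum, and take the middle third of the result. This gives a cube $K\subset Q\setminus F$ of side $\eta/(6\sqrt d)$, at least that far from $\partial Q$.

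Let $Q^{(a)}$ be the concentric cube at distance $a\eta^4$ from $\partial Q$. For small $\epsilon$ there is a diffeomorphism $h_Q$, supported in $Q^{(1)}$, with
\begin{equation}\label{eq:poly}
h_Q(K)=Q^{(3)},\qquad\|h_Q^{\pm1}\|_{C^r}\leq C_r\eta^{-C_r}.
\end{equation}
To build it, choose for each coordinate $z_b$ an increasing diffeomorphism $\theta_b$ of $\RR$ that is supported in the $b$-th side of $Q^{(2)}$ and maps the $b$-th side of $K$ onto that of $Q^{(3)}$. Then compose the $d$ maps $z_b\mapsto z_b+\chi_b\cdot(\theta_b(z_b)-z_b)$. Here $\chi_b$ is a cutoff in the other coordinates, with values in $[0,1]$, equal to $1$ over $Q^{(2)}$ and supported over $Q^{(1)}$. All lengths involved lie between $\eta^4$ and $1$. So $\theta_b^{\pm1}$ and $\chi_b$ can be chosen with derivatives bounded by powers of $1/\eta$, and \eqref{eq:poly} follows.

Let $h_\epsilon$ be the product of the $h_Q$. By \eqref{eq:flat}, $T_i(Q^{(1)})$ lies in the interior of $Q$. Hence $h_\epsilon T_ih_\epsilon^{-1}T_i^{-1}$ is the product of the disjointly supported maps $h_QT_ih_Q^{-1}T_i^{-1}$. By \eqref{eq:flat}, \eqref{eq:poly} and the chain rule, each of them is within $C_{r,l}'\eta_Q^{\,l-C'_r}$ of the identity in $C^r$. Taking $l>C'_r$ proves the convergence.

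Finally, $h_\epsilon$ preserves each grid cube, so $h_\epsilon(F)\cap B_j$ lies within $\epsilon^3$ of the boundaries of $O(\epsilon^{-d})$ cubes. Each such layer is covered by $O(\epsilon^{-2(d-1)})$ balls of radius $\epsilon^3$.
\end{proof}

\begin{thm}[Channel number]\label{thm:channels}
Let $M$ be a closed connected manifold of dimension $d\geq2$, and let $k\geq2$. Then
\[
\mu(M,k)=2d-1\ \text{ if }k\geq d,\qquad\qquad2d-3\leq\mu(M,k)\leq2d-1\ \text{ if }k<d .
\]
More precisely, let $n=d-1$ if $k\geq d$, and $n=d-2$ otherwise.
\begin{enumerate}
\item[(a)] If $m\leq2n$, there is a nonempty open set of pairs $(T,f)$ for which two distinct points generate the same image.
\item[(b)] If $m\leq n$, there is a nonempty open set of actions for which this happens with every continuous $f:M\to\RR^m$.
\item[(c)] If $m=2d-1$, then $\Psi_2$ is an embedding for an open dense set of pairs.
\end{enumerate}
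\end{thm}

\begin{proof}
Take $T$ and $N$ from Theorem \ref{thm:spheres}. Two fixed points at which $f$ agrees generate the same image. So (b) is the Borsuk--Ulam theorem on $N'$. For (a), choose $x_0\neq y_0$ in $N$ and $f$ with
\[
f(x_0)=f(y_0),\qquad df(T_{x_0}N)+df(T_{y_0}N)=\RR^m .
\]
Then $(x,y)\mapsto f(x)-f(y)$ has a regular zero on $N\times N$ off the diagonal. This zero persists under $C^1$ perturbations of $f$ and $N$, which proves (a).

For (c) let $m=2d-1$. Let $\mathcal{O}_0$ be the set of pairs for which $df_x$ is injective at every $x\in\Fix(T)$. For disjoint closed coordinate balls $B_1,B_2$, let $\mathcal{O}(B_1,B_2)$ be the set of pairs with
\[
f(\Fix(T)\cap B_1)\cap f(\Fix(T)\cap B_2)=\emptyset .
\]
These sets are open, since $\Fix(T)$ is compact and upper semicontinuous in $T$. We show that they are dense. By Lemma \ref{lem:squeeze} we may start from a pair with $\Fix(T)$ nowhere dense.

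The $(2d-1)\times d$ matrices of rank less than $d$ have codimension $d$. By jet transversality we may therefore assume that $f$ has finitely many singular points. Composing $f$ with a diffeomorphism near the identity moves them off $\Fix(T)$. So $\mathcal{O}_0$ is dense.

Next let $T^{(\epsilon)}=h_\epsilon Th_\epsilon^{-1}$ be as in Lemma \ref{lem:squeeze}, and put $F_j=\Fix(T^{(\epsilon)})\cap B_j$. Take a smooth $\chi$ equal to $1$ on $B_1$ and $0$ on $B_2$. For $c\in\RR^{2d-1}$, the pair $(T^{(\epsilon)},f+c\chi)$ lies in $\mathcal{O}(B_1,B_2)$ unless
\[
c\in\Phi(F_1\times F_2),\qquad\text{where }\Phi(x,y)=f(y)-f(x).
\]
The pairs in which both points are flat contribute a compact set of volume at most
\[
C\,\epsilon^{2(2-3d)}\,\epsilon^{3(2d-1)}=C\epsilon .
\]
At a fixed point that is not flat, some partial derivative (possibly of order zero) of a component of $T_i^{(\epsilon)}-\id$ vanishes and has nonzero gradient. Such points therefore lie on countably many smooth hypersurfaces $H$. Since $F_1,F_2$ are nowhere dense, the remaining pairs lie in countably many compact nowhere dense subsets of the $(2d-1)$-manifolds $H\times M$ and $M\times H$. The image of each such subset under $\Phi$ is meagre. Indeed, its critical points give a compact null set by Sard's theorem, and elsewhere $\Phi$ is a local diffeomorphism.

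For small $\epsilon$, a given open ball about $0$ is not covered by the compact set of volume $C\epsilon$. What remains is open and nonempty, hence not meagre, and so contains an allowed $c$. Thus $\mathcal{O}(B_1,B_2)$ is dense.

Let $B_1,B_2$ range over a countable base. By Baire's theorem there is a dense set of pairs for which $f$ is injective on $\Fix(T)$ and $df_x$ is injective at each $x\in\Fix(T)$. For fixed $T$ these two conditions together are open in $f$, as $\Fix(T)$ is compact. They imply condition (c) of Theorem \ref{thm:criterion}, because $\lfloor2d/(2d-1)\rfloor=1$. A further small perturbation of $f$ therefore makes $\Psi_2$ an embedding. This proves (c), and the bounds on $\mu$ follow from (a) and (c).
\end{proof}

\subsection{The bundle structure}
In the continuous model, excluding points fixed by all translations is enough. Theorem \ref{thm:criterion} does not apply directly, because the observable must stay rotation invariant.

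\begin{thm}[Patch bundle]\label{thm:bundle}
Let $SE(2)$ act smoothly on $M$, with no point fixed by all translations. For a generic $SO(2)$ invariant $f\in C^\infty(M)$ and every $r>0$, the map $x\mapsto p_x$ is an $SO(2)$ equivariant smooth embedding of $M$ into $L^2(D_r)$. Moreover, $d_{\texttt{RID}}(p_x,p_y)$ is comparable to $\min_O\dist(x,Oy)$, with constants independent of $x,y$. If $SO(2)$ acts freely, the patch space is a principal $SO(2)$ bundle over the $(d-1)$-manifold $M/SO(2)$.
\end{thm}

\begin{rmk}
An example with free rotations is $M=SE(2)/\ZZ^2$. Another example is the space of oriented waves $(\nu,\theta)\in S^1\times\RR/2\pi\ZZ$ modulo $(\nu,\theta)\sim(-\nu,-\theta)$, with $\tau_s(\nu,\theta)=(\nu,\theta+\langle\nu,s\rangle)$ and $O(\nu,\theta)=(O\nu,\theta)$. This is a Klein bottle, as in \cite{CIDZ}, and the rotations do not act freely on it.
\end{rmk}

\begin{proof}
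A subalgebra of $\mathfrak{se}(2)$ of dimension at least two contains a nonzero translation. If it also contains an element with a rotational part, their bracket is an independent translation. So it contains all translations. Hence every stabilizer has dimension at most one. The same is then true of the sets
\[
C(x,y)=\{g\in SE(2):gx=y\},\qquad\mathfrak{c}(w)=\{\zeta\in\mathfrak{se}(2):\zeta(x)=w\}\quad(w\in T_xM).
\]
Fix $x\neq y$, a nonzero $w\in T_xM$, and $z\in M$. Each of the following holds only for a null set of $s\in\RR^2$.
\begin{enumerate}
\item[(i)] $\tau_sx$ has a nontrivial stabilizer in $SO(2)$. Then $-s$ is the center of a nontrivial rotation in $C(x,x)$.
\item[(ii)] $\tau_sy\in SO(2)\tau_sx$. Then $-s$ is the center of a nontrivial rotation in $C(x,y)$.
\item[(iii)] $D\tau_s\,w$ is tangent to $SO(2)\tau_sx$. Then $-s$ is the center of a nonzero infinitesimal rotation in $\mathfrak{c}(w)$.
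\item[(iv)] $\tau_sx\in SO(2)z$. Then $-s=g^{-1}(0)$ for some $g\in C(x,z)$.
\end{enumerate}
Indeed, in each case $s$ lies in a smooth image of a manifold of dimension at most one.

Let $V$ be the space of invariant smooth functions. We claim that the functionals $\varphi\mapsto\varphi(\tau_sx)-\varphi(\tau_sy)$, $s\in D_r$, span an infinite dimensional space on $V$. If not, there are finitely many $SO(2)$ orbits such that all these functionals annihilate every $\varphi\in V$ vanishing near them. By (ii) and (iv), for some $s\in D_r$ the $SO(2)$ orbit of $\tau_sx$ differs from all of them and from that of $\tau_sy$. An invariant bump function at this orbit gives a contradiction. The same argument applies to $\varphi\mapsto d\varphi(D\tau_s\,w)$, using (i), (iii) and (iv). Here we use that near a free orbit, an invariant function can have nonzero derivative in any given direction not tangent to the orbit.

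Apply Lemma \ref{lem:general} to pairs of distinct points and to unit tangent vectors, for $r=1,1/2,1/3,\dots$. For generic $f\in V$, the smooth map $x\mapsto p_x$ is then an injective immersion for every $r>0$. As $M$ is compact, it is a bi-Lipschitz embedding. The remaining claims follow from \eqref{eq:equivariance} and the quotient theorem for free actions of compact groups.
\end{proof}

\section{Grayscale Images}
\label{sec:gray}

In this section $m=1$. If $z$ is a fixed point and $w\in T_zM$ is a common eigenvector, with $DT^vw=\chi(v)w$, then
\begin{equation}\label{eq:character}
d\Psi_q(w)=df(w)\,\chi|_{\Lambda_q}.
\end{equation}

\subsection{Singular patch spaces}
A map that is not an embedding could still have a manifold as its image. The next result rules this out on an open set of pairs.

\begin{prop}
For every $M$ and $k\geq2$, there is a nonempty open set of pairs $(T,f)$ such that, for all $q>d$, the patch space $\mathcal{X}_q$ lies in no $d$-dimensional $C^1$ submanifold.
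\end{prop}

\begin{proof}
It suffices to find $d+1$ common eigenvectors $w$ with distinct characters and $df(w)\neq0$, based at fixed points where $f=0$. By \eqref{eq:character} and Lemma \ref{lem:dichotomy}, any $C^1$ submanifold containing $\mathcal{X}_q$ then has $d+1$ independent tangent vectors at the zero patch.

For $d\geq3$ use the model of Section \ref{sec:model2}, with $f=u_1+s-t_i$ near $N_{i1}$ for $1\leq i\leq d+1$. For nearby pairs, the observable changes sign on the fixed sphere $N'_{i1}$, and so vanishes at some point of it. At that point $DT_1'$ has a simple eigenvalue close to the range of $e^{\lambda_i}$, with an eigenvector close to $\partial_s$. By commutativity this is a common eigenvector. The ranges are disjoint, so the characters are distinct.

For $d=2$ use the model of Section \ref{sec:model1}, with $f=u_2+s$ near $N$. Nearby observables vanish on $N'$ near $u=(\pm1,0)$. Take the two normal eigenvectors there, whose eigenvalues under $T'_1$ are near $e^3$ and $e$, and a tangent vector to $N'$ at one of these points.
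\end{proof}

\subsection{A single image}
Our model actions have no dense orbit, so their patch spaces collect the patches of many images. The conjecture also fails robustly for one image that explores all of $M$. This follows from a known rigidity theorem.

\begin{prop}
There is a nonempty open subset of $\Act_2(\TT^6)$ in which every action has a dense orbit and has the following properties. No $f\in C^\infty(\TT^6)$ makes any $\Psi_q$ an immersion. For an open dense set of $f$ and all $q\geq9$, the patch space $\mathcal{X}_q$ lies in no $6$-dimensional $C^1$ submanifold.
\end{prop}

\begin{proof}
Two independent totally positive units of a totally real cubic field define a $\ZZ^2$ action on $\TT^3$ by automorphisms. Every nontrivial element is hyperbolic. By Dirichlet's unit theorem, every multiplicative relation among the three characters $\chi_1,\chi_2,\chi_3$ is a power of $\chi_1\chi_2\chi_3=1$. So the nine characters $\chi_i$ and $\chi_i\chi_j$, $i\leq j$, are distinct.

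Take the diagonal action on $\TT^3\times\TT^3$, which has a dense orbit. By Katok and Spatzier \cite{KS}, a $\ZZ^2$ action by diagonalizable toral automorphisms, with all nontrivial elements hyperbolic, is locally rigid: every nearby smooth action is smoothly conjugate to it. It is thus enough to treat the linear action.

At the fixed point $0$, each $\chi_i$ has a two dimensional eigenspace $E_i$. So $df$ annihilates some nonzero $e_i\in E_i$, and $d\Psi_q(e_i)=0$ by \eqref{eq:character}. For an open dense set of $f$, we have $df|_{E_i}\neq0$ and $D^2f(e_i,e_j)\neq0$ at $0$ for all $i,j$. Consider the tangent space at $\Psi_q(0)$ of a $C^1$ submanifold containing $\mathcal{X}_q$. It contains each $\chi_i|_{\Lambda_q}$. For $w=\sum c_ie_i$ it also contains
\[
\lim_{t\to0}\frac{2(\Psi_q(tw)-\Psi_q(0))}{t^2}=\sum_{i,j}c_ic_jD^2f(e_i,e_j)\,\chi_i\chi_j|_{\Lambda_q}.
\]
As the $c_i$ are arbitrary, it contains all nine characters. They are independent by Lemma \ref{lem:dichotomy}.
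\end{proof}

\subsection{The patch size}
Counting pixels suggests that $q^2>2d$ should be enough for an embedding. In fact the side of the patch may have to be nearly $2d$, even for actions that satisfy the conclusion of Takens' theorem.

\begin{prop}
For $d\geq3$ there is a nonempty open subset of $\Act_2(\TT^d)$ in which every action has the following properties. The map $\Psi_{2d+1}$ is an embedding for generic $f$, and $\Psi_{2d-2}$ is not injective for a nonempty open set of $f$.
\end{prop}

\begin{proof}
On $S^1\times\TT^{d-1}$ take $T_1=g\times\id$ and $T_2=\id\times A$. Here $A$ is a hyperbolic automorphism with distinct positive eigenvalues. The map $g$ is a north--south diffeomorphism whose two multipliers differ from $1$ and from these eigenvalues. Let $T'$ be a nearby action.

The set $P_{2d}$ consists of fixed points of $(T_1'T_2')^{(2d)!}$. There are finitely many of these, and the derivative at each has simple real eigenvalues. A generic $f$ separates them, and $df$ vanishes on none of the eigenlines. The subspace annihilated by all $d(f\circ T'^v)$ is invariant under this derivative and contains no eigenline, so it is zero. Theorem \ref{thm:criterion} gives the first claim.

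By Appendix \ref{sec:NH}, $T'$ preserves a torus $\Sigma'$ near the one over the sink of $g$. On $\Sigma'$ the map $T_2'$ is Anosov, with a uniform expansivity constant. The map $T_1'$ commutes with it and moves points by less than this constant, so $T_1'=\id$ on $\Sigma'$. Hence on $\Sigma'$ the patch $\Psi_q$ is determined by the $q$ numbers $f(T_2'^{\,j}x)$, $0\leq j<q$. Let $q=2d-2$, and choose $x,y\in\Sigma'$ for which the $2q$ points involved are distinct. Prescribe the $1$-jets of $f$ at these points so that the difference of the two delay vectors has a regular zero at $(x,y)\in\Sigma'\times\Sigma'$. This zero persists when $f$ is perturbed.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:conclusion}

Takens' theorem does not extend to generic dynamics with multidimensional time. On every closed manifold of dimension at least two, commutativity can hold a whole sphere of fixed points in place, and the generic number of channels is then within four of Whitney's bound. The patch manifold is recovered for generic observables once short orbits are excluded, and Theorem \ref{thm:bundle} gives conditions for the bundle model. Three questions remain.

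First, we have not determined $\mu(M,k)$ when $2\leq k<d$, where three values are possible. To reach $2d-3$, one would have to remove fixed hypersurfaces along which the action is tangent to the identity. Conjugation, which is our tool in Lemma \ref{lem:squeeze}, cannot do this.

Second, the lower bound uses actions without dense orbits. For actions with a dense orbit we have shown only that the immersion property can fail robustly. We do not know whether injectivity can.

Third, the positive results are qualitative and concern clean images generated by the model. They give no bound on the bi-Lipschitz constants of the patch map, which are the quantities that matter when neighbors are selected from noisy patches.

\appendix

\section{Normally Hyperbolic Hypersurfaces}
\label{sec:NH}

We use the following special case of the persistence theorem for normally hyperbolic manifolds \cite{Fenichel}, \cite[Theorem 4.1]{HPS}.

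\begin{thm}
Let $F$ be a smooth diffeomorphism of $M$ that fixes every point of a closed smooth hypersurface $\Sigma$. Assume that its normal multiplier is everywhere in $(0,1)$, or everywhere in $(1,\infty)$. Fix $r\geq1$. There is a neighborhood $U$ of $\Sigma$ such that, for $F'$ sufficiently $C^r$ close to $F$, the points whose full $F'$ orbit stays in $U$ form a $C^r$ hypersurface $\Sigma'$. Moreover, $\Sigma'\to\Sigma$ in $C^r$ as $F'\to F$ in $C^r$.
\end{thm}

The theorem applies for every $r$ because $F$ is the identity on $\Sigma$. Now let $R$ be a diffeomorphism with $R(\Sigma)=\Sigma$, and let $R'$ be close to $R$ and commute with $F'$. The sets $R'(\Sigma')$ and $R'^{-1}(\Sigma')$ are $F'$ invariant and lie in $U$, so both are contained in $\Sigma'$. Hence $R'(\Sigma')=\Sigma'$. In particular, if an action preserves $\Sigma$ and one generator satisfies the hypothesis of the theorem, then every nearby action preserves the corresponding $\Sigma'$.

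\end{document}
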